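# A short proof of second-order convergence for Augmented Lagrangians with constrained subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Safeguarded Augmented Lagrangian methods with an arbitrary division between penalized and non-penalized constraints are considered. The problem data are twice continuously differentiable, and the subproblems are solved to approximate second-order stationarity with tolerances that tend to zero. Under these hypotheses, Birgin, Haeser, and Ramos proved that every limit point satisfies the sequential optimality condition AKKT2 for the minimization of the squared infeasibility, and that every feasible limit point satisfies AKKT2 for the original problem. A short, self-contained proof of both statements is given. One inequality is derived at an arbitrary limit point. It is the second statement when the point is feasible, and rescaling it gives the first. The proof uses neither the necessity of AKKT2 at minimizers nor the equivalence between different forms of that condition. An example shows that a companion statement on complementarity fails without a further hypothesis.

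**Keywords** Augmented Lagrangian methods · Sequential optimality conditions · Second-order stationarity · Global convergence

## 1 Introduction

An Augmented Lagrangian method replaces a constrained problem by a sequence of easier ones. Some constraints, called upper-level, are moved into the objective function by a shifted quadratic penalty. The others, called lower-level, are left to the subproblem solver. A global convergence theory must say what the limit points inherit from the test used to stop that solver. Since a limit point may be infeasible, two questions arise: whether it is stationary for a measure of infeasibility and, when it is feasible, whether it is stationary for the original problem.

First-order answers for general lower-level constraints can be found in [1,9]. A second-order method with a box at the lower level was analyzed in [2]. The condition AKKT2, which allows second-order results to be stated without a constraint qualification, was introduced in [5]. Birgin, Haeser, and Ramos [8, Theorems 3.3 and 3.4] answered both questions in terms of AKKT2 for arbitrary lower-level constraints. They assumed twice continuously differentiable data, safeguarded multipliers, and a second-order stopping test with vanishing tolerances. Related work has strengthened the condition satisfied at feasible limit points [4,13,15] or weakened the constraint qualification used to pass to the limit [3,4]. We know of no shorter proof of the two theorems than the one in [8], which is the closest work to the present one.

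In [8] the two theorems are proved separately, and each proof distinguishes bounded from unbounded penalty parameters. The argument also relies on an equivalence between two forms of AKKT2 and on the theorem that minimizers satisfy AKKT2. Both have to be extended to an objective function that is not twice differentiable.

Here both theorems are proved at once, under the same hypotheses and without those auxiliary results. We begin with the statement about the original objective function and observe that it does not need feasibility, provided that each upper-level constraint is shifted by its violation at the limit point. Multiplying the resulting inequality by a scalar then gives the statement about infeasibility. Two elementary lemmas are used, once each, and both are proved in full.

The ingredients are known. The alternative between bounded and unbounded penalty parameters and the division by the penalty parameter are standard [1,8,9]. The matrix lemma goes back to Finsler [12] and Debreu [11]. Optimality with respect to the objective function at infeasible limit points was studied, to first order, in [10]. Our contribution is the reduction of the second-order theory to one inequality.

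The algorithm is recalled in Sect. 2, and the proof is given in Sect. 3. Section 4 examines its scope. In particular, it shows that the second assertion of [8, Theorem 3.5], a variant involving complementarity that is not reproved here, is false as stated. Final remarks are in Sect. 5.

**Notation** The Euclidean norm is $\|\cdot\|$, the identity matrix is $I$, and $W\succeq0$ means that the symmetric matrix $W$ is positive semidefinite. For a twice differentiable function $\phi$, we define the vector–matrix pairs

$$J\phi(x)=\big(\nabla\phi(x),\nabla^2\phi(x)\big),\qquad Q\phi(x)=\big(0,\nabla\phi(x)\nabla\phi(x)^T\big).$$

For a sequence of such pairs, $(w^k,W^k)\gtrsim0$ means that $w^k\to0$ and $W^k+\delta_kI\succeq0$ for some $\delta_k\to0^+$. This property is clearly preserved by multiplying by bounded non-negative scalars, by adding pairs that tend to zero, and by adding pairs $(0,P^k)$ with $P^k\succeq0$.

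## 2 The Augmented Lagrangian scheme

Let $f,c_i:\mathbb R^n\to\mathbb R$ be twice continuously differentiable. The index $i$ ranges over two disjoint finite sets, $\mathcal L$ for the lower level and $\mathcal U$ for the upper level. The indices in $\mathcal E\subseteq\mathcal L\cup\mathcal U$ correspond to equalities $c_i(x)=0$, and the others to inequalities $c_i(x)\le0$. Put $\pi_i(z)=z$ if $i\in\mathcal E$ and $\pi_i(z)=\max\{0,z\}$ otherwise. The problem is

$$\text{Minimize } f(x)\ \text{ subject to }\ \pi_i(c_i(x))=0,\quad i\in\mathcal L\cup\mathcal U. \tag{OP}$$

Let $\Omega_L$ be the set defined by the lower-level constraints. The associated infeasibility problem is

$$\text{Minimize } \Phi(x)=\frac12\sum_{i\in\mathcal U}\pi_i(c_i(x))^2\ \text{ subject to }\ x\in\Omega_L. \tag{IOP}$$

In [8], the lower-level functions are called $h,g$ and the upper-level ones $H,G$. The factor $1/2$ is absent there, which only rescales multipliers. The method below uses the Powell–Hestenes–Rockafellar penalty [14,16,17].

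**Algorithm 2.1** ([1,8,9]) The data are $\rho_1>0$, $\gamma>1$, $\tau\in[0,1)$, a compact box $B\subset\mathbb R^{\mathcal U}$ whose inequality coordinates are non-negative, and $\bar y^1\in B$. For $k=1,2,\dots$, perform the following steps.

**Step 1** With $s_i^k=\bar y_i^k/\rho_k$ for $i\in\mathcal U$, compute an approximate solution $x^k$ of

$$\text{Minimize } f(x)+\frac{\rho_k}{2}\sum_{i\in\mathcal U}\pi_i\big(c_i(x)+s_i^k\big)^2\ \text{ subject to }\ x\in\Omega_L. \tag{1}$$

**Step 2** Put $y_i^k=\rho_k\,\pi_i(c_i(x^k)+s_i^k)$ for $i\in\mathcal U$, and choose any $\bar y^{k+1}\in B$.

**Step 3** For $i\in\mathcal U$, put $V_i^k=c_i(x^k)$ if $i\in\mathcal E$ and $V_i^k=\max\{c_i(x^k),-s_i^k\}$ otherwise. Choose $\rho_{k+1}\ge\rho_k$, and require $\rho_{k+1}\ge\gamma\rho_k$ if $k>1$ and $\|V^k\|_\infty>\tau\|V^{k-1}\|_\infty$.

It remains to say when $x^k$ is accepted at Step 1. Set $s_i^k=0$ for $i\in\mathcal L$. Given a tolerance $\varepsilon_k\ge0$, let

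$$\mathcal A_k=\mathcal E\cup\{i\in\mathcal L\cup\mathcal U\mid c_i(x^k)+s_i^k\ge-\varepsilon_k\}.$$

**Definition 2.1** (*$\varepsilon_k$-KKT2* [8]) The point $x^k$ is $\varepsilon_k$-KKT2 for (1) if there are multipliers $y_i^k$, $i\in\mathcal L$, non-negative for $i\notin\mathcal E$ and zero for $i\notin\mathcal A_k$, such that the function $\ell_k=f+\sum_{i\in\mathcal L\cup\mathcal U}y_i^kc_i$ satisfies

$$|\pi_i(c_i(x^k))|\le\varepsilon_k\ \ (i\in\mathcal L),\qquad \|\nabla\ell_k(x^k)\|\le\varepsilon_k, \tag{2}$$

and

$$d^T\nabla^2\ell_k(x^k)d+\rho_k\sum_{i\in\mathcal U\cap\mathcal A_k}\big(\nabla c_i(x^k)^Td\big)^2\ge-\varepsilon_k\|d\|^2 \tag{3}$$

for every $d$ orthogonal to the gradients $\nabla c_i(x^k)$, $i\in\mathcal L\cap\mathcal A_k$.

This is the test (11)–(14) of [8], with the gradient and the generalized Hessian of (1) written out. Note that *(3) remains true if $\mathcal A_k$ is replaced by a larger set*, because non-negative terms are added and fewer directions are tested.

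In [8], the threshold for upper-level indices is $-\varepsilon_k/\rho_k$ or $-\varepsilon_k/\sqrt{\rho_k}$, depending on how the penalty term is normalized. By the preceding observation, either version implies Definition 2.1 with tolerance $\max\{1,1/\rho_1\}\,\varepsilon_k$. Both are therefore covered below.

## 3 Second-order global convergence

Given a point $x^*$, we use one index set for both levels:

$$\mathcal A=\mathcal E\cup\{i\in\mathcal L\cup\mathcal U\mid c_i(x^*)\ge0\}.$$

**Definition 3.1** (*AKKT2* [5]) Consider the minimization of a function $F$ subject to the constraints indexed by $\mathcal N$. A point $x^*$ that satisfies these constraints is an AKKT2 point if there are $x^k\to x^*$, multipliers $y_i^k$ that are non-negative for $i\notin\mathcal E$, and scalars $\theta_i^k\ge0$ such that

$$JF(x^k)+\sum_{i\in\mathcal N\cap\mathcal A}\Big(y_i^k\,Jc_i(x^k)+\theta_i^k\,Qc_i(x^k)\Big)\gtrsim0. \tag{4}$$

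The function $\Phi$ need not be twice differentiable. Following [8, Sect. 3], AKKT2 for (IOP) is understood with

$$J\Phi(x)=\sum_{i\in\mathcal U}\pi_i(c_i(x))\,Jc_i(x)+\sum_{i\in\mathcal U\cap\mathcal A}Qc_i(x). \tag{5}$$

This pair is continuous in $x$, and its first component is $\nabla\Phi(x)$.

The first lemma contains all that is needed about the penalty update and the safeguards.

**Lemma 3.1** *Let $x^*$ be the limit of a subsequence of iterates of Algorithm 2.1. Along this subsequence,*

1. *$s_i^k\to0$ for every $i\notin\mathcal A$;*
2. *there are $t_k\in[0,1/\rho_k]$ such that $t_k\to0$ and $t_ky_i^k\to\pi_i(c_i(x^*))$ for every $i\in\mathcal U$.*

*Proof* If $\rho_k\to\infty$, then $s^k\to0$ because $B$ is bounded, and $t_k=1/\rho_k$ works by Step 2.

Otherwise, the non-decreasing sequence $\{\rho_k\}$ is bounded. Then Step 3 gives $\|V^k\|_\infty\le\tau\|V^{k-1}\|_\infty$ for all large $k$, so $V^k\to0$. By the definition of $V^k$, the point $x^*$ satisfies the upper-level constraints, and $s_i^k\to0$ whenever $c_i(x^*)<0$. Hence $t_k=0$ works. □

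The second lemma is classical [11,12].

**Lemma 3.2** *Let $M$ be symmetric, let $a_1,\dots,a_q\in\mathbb R^n$, and let $\delta>\varepsilon$. If $d^TMd\ge-\varepsilon\|d\|^2$ for all $d$ orthogonal to $a_1,\dots,a_q$, then $M+\theta\sum_ja_ja_j^T+\delta I\succeq0$ for some $\theta\ge0$.*

*Proof* The open sets $\{d\mid d^TMd+\theta\sum_j(a_j^Td)^2+\delta\|d\|^2>0\}$ increase with $\theta\ge0$ and cover the unit sphere. By compactness, one of them contains it. □

We can now prove the main result.

**Theorem 3.1** *Let $\{x^k\}$ be generated by Algorithm 2.1, where $x^k$ is $\varepsilon_k$-KKT2 for (1) and $\varepsilon_k\to0^+$. Let $x^*$ be a limit point, and put $r_i=\pi_i(c_i(x^*))$ for $i\in\mathcal U$. Then:*

1. *$x^*$ is an AKKT2 point of the problem obtained from (OP) by replacing $c_i$ with $c_i-r_i$ for $i\in\mathcal U$. In particular, if $x^*$ is feasible, it is an AKKT2 point of (OP).*
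2. *$x^*$ is an AKKT2 point of (IOP).*

*Proof* We work along a subsequence converging to $x^*$, and all derivatives are evaluated at $x^k$. By (2), $x^*\in\Omega_L$.

For $i\notin\mathcal A$, Lemma 3.1 gives $c_i(x^k)+s_i^k\to c_i(x^*)<0$. After discarding finitely many indices $k$, we thus have $\mathcal A_k\subseteq\mathcal A$. Consequently $y_i^k=0$ for $i\notin\mathcal A$ (by Step 2 or by Definition 2.1, according to the level), and (3) holds with $\mathcal A$ in place of $\mathcal A_k$.

Apply Lemma 3.2 to that inequality with $\delta=\varepsilon_k+1/k$. Together with (2), this gives $\theta_k\ge0$ such that

$$Jf+\sum_{i\in\mathcal U\cap\mathcal A}\big(y_i^kJc_i+\rho_kQc_i\big)+\sum_{i\in\mathcal L\cap\mathcal A}\big(y_i^kJc_i+\theta_kQc_i\big)\gtrsim0. \tag{6}$$

The shifts $r_i$ do not change derivatives, and they make $x^*$ feasible with active set exactly $\mathcal A$. Hence (6) is item 1.

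Now multiply (6) by the scalars $t_k$ of Lemma 3.1, and add

$$\Big[-t_kJf+\sum_{i\in\mathcal U}\big(\pi_i(c_i(x^k))-t_ky_i^k\big)Jc_i\Big]+(1-t_k\rho_k)\sum_{i\in\mathcal U\cap\mathcal A}Qc_i .$$

By Lemma 3.1, the bracket tends to zero and $1-t_k\rho_k\ge0$, so the relation $\gtrsim0$ is preserved. In view of (5), the result is

$$J\Phi+\sum_{i\in\mathcal L\cap\mathcal A}\big(t_ky_i^kJc_i+t_k\theta_kQc_i\big)\gtrsim0,$$

which is item 2. □

Item 2 is Theorem 3.3 of [8], and the feasible case of item 1 is Theorem 3.4 of [8].

For completeness, we also derive the pointwise consequence [8, Corollary 3.1], by the argument of [5]. In the setting of Definition 3.1, let

$$S(x)=\{d\mid\nabla c_i(x)^Td=0,\ i\in\mathcal N\cap\mathcal A\}.$$

Let $K_2(x)$ be the set of pairs $(w,W)$ with the following property: for some multipliers $y_i$, non-negative for $i\notin\mathcal E$, the pair $(w,W)+\sum_{i\in\mathcal N\cap\mathcal A}y_iJc_i(x)$ has first component zero and second component positive semidefinite on $S(x)$.

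The weak second-order condition (WSOC) states that $JF(x^*)\in K_2(x^*)$. The constraint qualification CCP2 [5] states that every limit of pairs in $K_2(x^k)$, with $x^k\to x^*$, belongs to $K_2(x^*)$.

**Corollary 3.1** *Assume the hypotheses of Theorem 3.1. If the constraints of (IOP) satisfy CCP2 at $x^*$, then WSOC holds at $x^*$ for (IOP). If $x^*$ is feasible and the constraints of (OP) satisfy CCP2 at $x^*$, then WSOC holds at $x^*$ for (OP).*

*Proof* In either case, Theorem 3.1 gives (4). Let $(w^k,W^k)$ be its left-hand side, with $W^k+\delta_kI\succeq0$ and $\delta_k\to0^+$. The rank-one terms vanish on $S(x^k)$, so $JF(x^k)+(-w^k,\delta_kI)\in K_2(x^k)$. These pairs converge to $JF(x^*)$, and CCP2 applies. □

We close the section by comparing this argument with the one in [8]. Three parts of that proof are no longer needed.

(a) *Necessity of AKKT2.* When the penalty parameters are bounded, [8] argues that $x^*$ minimizes $\Phi$ and must therefore be an AKKT2 point. This uses the necessity theorem of [5], whose proof has to be adapted to the reduced smoothness of $\Phi$. Here that case is the choice $t_k=0$.

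(b) *The equivalence theorem.* When the penalty parameters are unbounded, [8] reaches a condition on subspaces. It is connected to Definition 3.1 by [8, Theorem 3.2], again extended to $\Phi$. Here Lemma 3.2 is applied before rescaling, so both conclusions already have the form (4).

(c) *The second proof.* For feasible limit points, [8] repeats the case analysis on $\{\rho_k\}$, identifies the inactive constraints again, and invokes the matrix lemma once more. Here this conclusion is (6), which is obtained on the way to item 2.

## 4 Discussion and illustrative examples

### 4.1 Relaxing the safeguards

The box $B$ was used only to ensure that $\bar y^k/\rho_k\to0$ whenever $\rho_k\to\infty$. Theorem 3.1 and Corollary 3.1 therefore hold for any choice of multiplier estimates with this property, and for any norm in Step 3. This includes the elastic safeguards of [7], where the same property is isolated in a first-order analysis.

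### 4.2 Recovering the matrix lemma

Lemma 3.2 is itself a special case of the theorem, so every proof of the theorem also proves it. Indeed, under the hypotheses of the lemma, take $\mathcal U=\emptyset$, $f(x)=\frac12x^T(M+\varepsilon I)x$, and the equality constraints $a_j^Tx=0$. The points $x^k=0$ with zero multipliers satisfy Definition 2.1. Since all matrices in (4) are constant, AKKT2 at the origin gives

$$M+\varepsilon I+\sum_j\theta_j^ka_ja_j^T+\delta_kI\succeq0,\qquad\delta_k\to0^+.$$

The lemma follows by choosing $k$ with $\delta_k\le\delta-\varepsilon$ and setting $\theta=\max_j\theta_j^k$.

### 4.3 Losing complementarity in the limit

A feasible point is a CAKKT point [6] if, along some sequence of points converging to it and some multipliers of the correct signs, the gradient of the Lagrangian and all products $y_i^kc_i(x^k)$ tend to zero. Its second-order version CAKKT2 [13] is stronger.

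The second assertion of [8, Theorem 3.5] is that a feasible limit point $x^*$ is CAKKT, or CAKKT2, under two hypotheses. First, the subproblems are solved with the corresponding complementarity test. Second, the generalized Łojasiewicz inequality

$$|\Phi(x)-\Phi(x^*)|\le\varphi(x)\|\nabla\Phi(x)\| \tag{7}$$

holds near $x^*$ for some function $\varphi$ with $\varphi(x)\to0$ as $x\to x^*$. The following example shows that these hypotheses do not suffice. The idea of using an oscillating constraint comes from [6].

Let $a(z)=z^6(2+\sin(1/z))$ and $a(0)=0$. This function is twice continuously differentiable and positive for $z\ne0$. Consider

$$\text{Minimize } -x_2\ \text{ subject to }\ c_1(x)=x_3=0,\quad c_2(x)=x_3+a(x_1)e^{x_2}=0,$$

with $\mathcal L=\{1\}$ and $\mathcal U=\{2\}$. Since $\|\nabla c_2\|\ge1$, inequality (7) holds at the origin with $\varphi=|c_2|/2$.

The derivative $a'(z)=z^4\big(6z(2+\sin(1/z))-\cos(1/z)\big)$ changes sign infinitely often as $z\to0^+$. Hence $a$ has local minimizers $z_k\to0^+$. Put $a_k=a(z_k)$, and pass to a subsequence so that $\rho_k=a_k^{-2}$ satisfies $\rho_{k+1}\ge\gamma\rho_k$. Take $B=[-1,0]$, $\bar y^k=0$, and $x^k=(z_k,0,0)^T$. Then $y_2^k=1/a_k$, and the choice $y_1^k=-1/a_k$ gives

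$$c_1(x^k)=0,\qquad\nabla\ell_k(x^k)=0,\qquad\nabla^2\ell_k(x^k)=\operatorname{diag}\big(a''(z_k)/a_k,\,1,\,0\big)\succeq0.$$

Thus the subproblems satisfy feasibility, complementarity, and the first- and second-order tests exactly. We have a valid run of Algorithm 2.1 that converges to the origin, which is feasible.

However, for arbitrary $x$ and $y$, the vector $w=\nabla f(x)+y_1\nabla c_1(x)+y_2\nabla c_2(x)$ satisfies

$$y_1c_1(x)+y_2c_2(x)=1+w_2+x_3w_3.$$

If $x\to0$ and $w\to0$, the right-hand side tends to $1$. The origin is therefore not a CAKKT point, although it is an AKKT2 point by Theorem 3.1.

The lower-level multipliers $y_1^k$ are unbounded in this example. As recalled in [8], the earlier first-order result of [6] assumes that they are bounded, so the example does not contradict it.

## 5 Conclusions

For twice continuously differentiable problems, with subproblems solved to approximate second-order stationarity and tolerances tending to zero, the two AKKT2 convergence theorems of [8] follow from the single relation (6). This relation holds at every limit point of the safeguarded method. It expresses AKKT2 for the original objective function under shifted constraints and, after rescaling, AKKT2 for the infeasibility problem. Apart from continuity, the proof needs only one observation about the penalty update and the compactness of the unit sphere. Under these hypotheses the conclusion cannot be strengthened to CAKKT, even if the generalized Łojasiewicz inequality is added.
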